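# Sharp Local Rate of the IR1 Conjugate Gradient Method in Two Variables for 1 < μ ≤ 3/2 and Asymptotically Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** The IR1 Conjugate Gradient (CG) method of Abdullahi and Ahmad switches to steepest descent when the angle θ between consecutive gradients satisfies $1-\cos\theta\ge\mu$. We ask what this switch does to the rate of convergence. **Methods:** We treat $C^2$ functions of two variables near a minimizer whose Hessian is positive definite with condition number κ. The strong Wolfe steps are asymptotically exact and $1<\mu\le3/2$. The main tool is a Lyapunov function for the loss of conjugacy. **Findings:** In this setting, every infinite run converging to the minimizer either is two-step superlinear or approaches an explicit zigzag. The zigzag is possible exactly when $1<\kappa\le\mu(2\mu-1)/(2-\mu)$. A large condition number therefore forces superlinear convergence, and the worst root convergence factor over all condition numbers is exactly $1-1/\mu$. Without the switch, the zigzag is possible for every $\kappa>1$. The classification fails for μ near 2 and in three variables. **Application:** The results cover the published choice $\mu=1.2$, for which the threshold is 2.1 and the factor is 1/6.

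**Keywords:** Conjugate Gradient, Jamming, Restart, Superlinear Convergence, Unconstrained Optimization

## 1. Introduction

CG methods minimize a smooth function $f:\mathbf R^n\to\mathbf R$ while storing only a few vectors. With $g_k=\nabla f(x_k)$, they have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

The step length $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2}$$

$$\sigma_k:=|g_{k+1}^Td_k|/|g_k^Td_k|\le\sigma, \tag{3}$$

where $0<\delta<1/2$ and $\delta<\sigma<1$. The line search is *asymptotically exact* if $\sigma_k\to0$. Put

$$y_k=g_{k+1}-g_k,\qquad c_k=\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|}.$$

Table 1 lists the earlier coefficients relevant here.

**Table 1.** Earlier CG coefficients

| $\beta_{k+1}$ | Method | References |
|---|---|---|
| $\Vert g_{k+1}\Vert^2/\Vert g_k\Vert^2$ | Fletcher–Reeves (FR) | see [1] |
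| $g_{k+1}^Ty_k/\Vert g_k\Vert^2$ | Polak–Ribière–Polyak (PRP) | see [1] |
| $(1-c_k)\Vert g_{k+1}\Vert^2/\Vert g_k\Vert^2$ | Wei–Yao–Liu (WYL) | [2] |
| $(1-c_k)\Vert g_{k+1}\Vert^2/d_k^Ty_k$ | Yao–Wei–Huang (YWH) | [3] |

To counter jamming, Abdullahi and Ahmad [4] chose $\mu>1$ and modified the YWH coefficient to

$$\beta^{IR1}_{k+1}=\chi_k\frac{(1-c_k)\|g_{k+1}\|^2}{D_k},\qquad D_k=\mu|g_{k+1}^Td_k|+d_k^Ty_k,\qquad \chi_k=\begin{cases}1&\text{if }1-c_k<\mu,\\0&\text{otherwise.}\end{cases} \tag{4}$$

Under exact line search, WYL and YWH coincide, and IR1 differs from them only through the switch $\chi_k$. The work in [4] concerns global convergence and experiments with $\mu=1.2$. It leads to a natural question: does the switch provably remove slow runs, and which ones remain?

The classical results on local rates do not answer this. Cohen [5] proved $n$-step quadratic convergence under exact line search and periodic restarts. Crowder and Wolfe [6] and Powell [7] showed that the rate can be merely linear without restarts. In two variables, exact PRP steps make consecutive directions conjugate on a quadratic, whereas Powell [8] showed that FR can have an arbitrarily slow linear rate. In the same paper he proposed a restart test based on $|g_{k+1}^Tg_k|$. The coefficient (4) does not enforce conjugacy, and its test ignores all acute angles.

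More recently, Das Gupta et al. [9] obtained worst-case bounds for FR and PRP, which deteriorate with the condition number. The results closest in form to ours concern gradient methods on quadratics with two eigenvalues. There the Barzilai–Borwein method [10, 11] and cyclic steepest descent [12] are R-superlinear apart from exceptional linear orbits. Those orbits exist for every $\kappa>1$, and their factor $(\kappa-1)/(\kappa+1)$ tends to one.

We classify the runs of IR1 that converge to a nondegenerate minimizer, for $n=2$, $1<\mu\le3/2$ and asymptotically exact line search. An exceptional orbit appears here too, but the switch removes it once κ exceeds an explicit threshold. We know of no earlier sharp local rate for IR1.

Section 2 gives the algorithm and its descent property. Section 3 proves the rate theorems. Section 4 shows that the rates are sharp and compares IR1 with YWH, and Section 5 concludes.

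## 2. Algorithm and Descent Property

In this section $n$ and $\mu>1$ are arbitrary.

### 2.1 Algorithm

The following is the method of [4] with stopping tolerance zero.

1. Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$.
3. Find $\alpha_k$ satisfying (2) and (3), and form $x_{k+1}$.
4. If $g_{k+1}\ne0$, form $d_{k+1}$ from (1) and (4).
5. Increase $k$ by one and return to Step 2.

A *run* is an infinite sequence generated in this way. It is *exact* if every step minimizes $f$ along the search line. We write

$$e_k=\frac{g_k}{\|g_k\|},\qquad p_k=\frac{d_k}{\|g_k\|},\qquad \rho_k=\frac{\|g_{k+1}\|}{\|g_k\|}.$$

**Lemma 1.** *Every $d_k$ is a descent direction, and*

$$1\le\frac{D_k}{|g_k^Td_k|}\le1+(\mu+1)\sigma_k,\qquad |e_{k+1}^Tp_{k+1}+1|\le\frac{\mu\sigma_k}{1+(\mu-1)\sigma_k}<1. \tag{5}$$

**Proof.** Suppose $g_k^Td_k<0$, which holds for $k=0$. Then $D_k=(1+\mu\sigma_k\pm\sigma_k)|g_k^Td_k|$, and the first assertion of (5) follows. Moreover,

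$$e_{k+1}^Tp_{k+1}+1=\chi_k(1-c_k)\,g_{k+1}^Td_k/D_k,$$

where $0\le\chi_k(1-c_k)\le\mu$. This gives the second assertion, and hence $g_{k+1}^Td_{k+1}<0$. ∎

**Lemma 2.** *Let $f$ be $C^2$, with $mI\preceq\nabla^2f\preceq LI$ and $m>0$, on a convex set containing $x_k$ for all $k\ge k_0$. Let $\sigma_k\le\sigma'<1$ for these $k$. Then, for $k>k_0$,*

$$\|p_k\|\le C,\qquad 0\le\rho_k\le C,\qquad 1/C\le\alpha_k\le C, \tag{6}$$

*where $C$ depends only on $m$, $L$, $\mu$ and $\sigma'$.*

**Proof.** Put $s_k=\alpha_kd_k$ and $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=A_ks_k$. From $m\|s_k\|^2\le s_k^Ty_k\le2|g_k^Ts_k|$ we get $\|s_k\|\le2\|g_k\|/m$. Thus $\rho_k\le1+2L/m$. Next,

$$2\|g_k\|\|g_{k+1}\|(1-c_k)\le\|y_k\|^2\le Ls_k^Ty_k,$$

and therefore

$$\|p_{k+1}+e_{k+1}\|\le\frac{(1-c_k)\|g_{k+1}\|\|s_k\|}{s_k^Ty_k}\le\frac{L\|s_k\|}{2\|g_k\|}\le\frac Lm.$$

Let $\gamma=(1-\sigma')/(1+(\mu-1)\sigma')$. For $k>k_0$, Lemma 1 gives $\gamma\le-e_k^Tp_k\le2$, so $\gamma\le\|p_k\|\le1+L/m$. Finally,

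$$\alpha_k\,p_k^TA_kp_k=d_k^Ty_k/\|g_k\|^2\in[(1-\sigma')\gamma,\,4],$$

which bounds $\alpha_k$ on both sides. ∎

## 3. Rate of Convergence

**Assumption (3.1):**

i. $n=2$ and $1<\mu\le3/2$.

ii. The run converges to a local minimizer $x^*$, the function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with condition number κ.

If $f$ is $C^2$ and strongly convex, part ii holds for every run. Indeed, Lemma 2 applies on the initial level set, and (2) then gives $\sum\|g_k\|^2<\infty$.

Define $r=r(\kappa)\in[0,1/2)$ and $\kappa_\mu$ by

$$\kappa=\frac{1+r}{(1-r)(1-2r)},\qquad \kappa_\mu=\frac{\mu(2\mu-1)}{2-\mu}. \tag{7}$$

The function $r(\kappa)$ is increasing, with $r(1)=0$ and $r(\kappa_\mu)=1-1/\mu$. The *root factor* of a run is $\limsup\|x_k-x^*\|^{1/k}$. Near $x^*$, the norms $\|x_k-x^*\|$ and $\|g_k\|$ are comparable.

Following the idea of LaSalle's invariance principle [13], we first study the limiting equations. Fix $A$, and take $C$ from Lemma 2 with $m=\lambda_{\min}(A)/2$, $L=2\lambda_{\max}(A)$ and $\sigma'=1/2$. A *model orbit* is a sequence $(e_j,p_j,\alpha_j,\rho_j,\chi_j)$, $j\in\mathbf Z$, with $\|e_j\|=1$ and $\chi_j\in\{0,1\}$, which satisfies (6) and

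$$e_j^Tp_j=-1,\qquad \rho_je_{j+1}^Tp_j=0,\qquad \rho_je_{j+1}=e_j+\alpha_jAp_j, \tag{8}$$

$$p_{j+1}=-e_{j+1}+b_jp_j,\qquad b_j=\chi_j\rho_j(1-c_j),\qquad c_j=e_{j+1}^Te_j, \tag{9}$$

$$1-c_j\le\mu\ \text{ if }\chi_j=1,\qquad 1-c_j\ge\mu\ \text{ if }\chi_j=0. \tag{10}$$

The set of model orbits is shift invariant and compact under termwise convergence.

Late in a run we have $|\rho_ke_{k+1}^Tp_k|\le2\sigma_k$ and

$$\rho_ke_{k+1}=e_k+\alpha_kA_kp_k,\qquad p_{k+1}=-e_{k+1}+\chi_k\rho_k(1-c_k)\frac{\|g_k\|^2}{D_k}p_k,$$

with $A_k\to A$. Suppose $\sigma_k\to0$. By Lemmas 1 and 2, every sequence $k_i\to\infty$ has a subsequence along which the data with indices $k_i+j$ converge, for each $j$, to a model orbit. We call it a *limit orbit* of the run.

On runs and on model orbits, define $z_j\ge0$, $J_j$ and $V_j$ by

$$\sinh z_j=\|p_j+e_j\|,\qquad J_j=\frac{\rho_jc_j}{\alpha_j},\qquad V_j=\begin{cases}\chi_jJ_j/\cosh z_j&\text{if }J_j\ge0,\\ \chi_j|J_j|\exp(z_j)&\text{if }J_j<0.\end{cases}$$

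The quantity $J_j$ vanishes for linear CG and measures the loss of conjugacy. The function $V_j$ is nonnegative and continuous in the data, and it is bounded under (6).

**Lemma 3.** *On a model orbit in two variables,*

$$J_{j+1}=\chi_j(1-\rho_j)(1-c_j)J_j,\qquad \sinh z_{j+1}=b_j\cosh z_j. \tag{11}$$

*If $\rho_j>0$, then $|c_j|=\tanh z_j$.*

**Proof.** By (8) and (9),

$$\rho_{j+1}c_{j+1}=\rho_{j+1}e_{j+2}^T(b_jp_j-p_{j+1})=b_jp_j^T(e_{j+1}+\alpha_{j+1}Ap_{j+1})=b_j\alpha_{j+1}p_{j+1}^TAp_j.$$

If $\chi_j=0$, this gives $J_{j+1}=0$. If $\chi_j=1$, the first identity follows from

$$\alpha_jp_{j+1}^TAp_j=p_{j+1}^T(\rho_je_{j+1}-e_j)=-\rho_j+c_j+b_j=(1-\rho_j)c_j.$$

Since $p_j+e_j\perp e_j$, we have $\|p_j\|=\cosh z_j$, and (9) gives the second identity. If $\rho_j>0$, then $e_{j+1}$ and $p_j/\|p_j\|$ form an orthonormal basis. Expanding $e_j$ in it gives $1=c_j^2+1/\cosh^2z_j$. ∎

**Lemma 4.** *Let $n=2$ and $1<\mu\le3/2$. On every model orbit, $V_{j+1}\le V_j$. If $V_j$ is constant, one of the following holds.*

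*(a) The constant is zero, and $\rho_j\rho_{j+1}=0$ for all $j$.*

*(b) The constant is a positive number determined by $A$, we have $1<\kappa\le\kappa_\mu$, and for all $j$,*

$$\chi_j=1,\qquad \rho_j=r,\qquad c_j=-\frac r{1-r},\qquad e_{j+2}=e_j.$$

**Proof.** For monotonicity we may assume $V_{j+1}>0$. By (11), $\chi_j=\chi_{j+1}=1$ and $J_jJ_{j+1}\ne0$. In particular, $\rho_j$ and $\rho_{j+1}$ are positive. Write $z=z_j$ and $z'=z_{j+1}$. Lemma 3 gives

$$\frac{J_{j+1}}{J_j}=1-c_j-b_j=\frac{\exp(\mp z)-\sinh z'}{\cosh z},$$

with the upper sign when $J_j>0$.

Case (i): $J_j>0$ and $J_{j+1}>0$. Then

$$\frac{V_{j+1}}{V_j}=\frac{\exp(-z)-\sinh z'}{\cosh z'}<1.$$

Case (ii): $J_j<0<J_{j+1}$. Then

$$\frac{V_{j+1}}{V_j}=\frac{\sinh z'-\exp(z)}{\exp(z)\cosh z\cosh z'}<1.$$

Case (iii): $J_{j+1}<0<J_j$. This case uses the switch. Since $\chi_{j+1}=1$, we have $\tanh z'=-c_{j+1}\le\mu-1\le1/2$. Hence

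$$\frac{V_{j+1}}{V_j}=\bigl(\sinh z'-\exp(-z)\bigr)\exp(z')<\exp(z')\sinh z'=\frac{\tanh z'}{1-\tanh z'}\le1.$$

Case (iv): $J_j<0$ and $J_{j+1}<0$. By convexity of sinh on $[0,\infty)$,

$$\frac{V_{j+1}}{V_j}=\Bigl(1-\frac{\sinh z'-\sinh z}{\cosh z}\Bigr)\exp(z'-z)\le\bigl(1-(z'-z)\bigr)\exp(z'-z)\le1,$$

and the ratio equals one only if $z'=z$. This proves monotonicity.

Suppose $V_j\equiv0$. Then $\chi_jJ_j\equiv0$, so $J_j\equiv0$ by (11). If $\rho_j\rho_{j+1}>0$, then $c_j=c_{j+1}=0$, and (10) forces $\chi_j=1$. Now (11) gives $z_{j+1}>0$, contradicting $\tanh z_{j+1}=|c_{j+1}|=0$. Thus (a) holds.

Suppose $V_j$ is a positive constant. Every step falls under Case (iv), so $z_j$ has a constant value $z>0$. With $\nu=\tanh z$, we obtain

$$c_j=-\nu,\qquad b_j=\nu,\qquad \rho_j=\rho:=\frac\nu{1+\nu},\qquad 0<\nu\le\mu-1.$$

As $J_j$ is constant, $\alpha_j$ has a constant value α. Further,

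$$0=e_{j+2}^Tp_{j+1}=\nu+\nu e_{j+2}^Tp_j.$$

Thus $e_{j+2}$ and $e_j$ have the same inner products with the basis $e_{j+1},p_j$, and so $e_{j+2}=e_j$. Since $e_j$ and $e_{j+1}$ are independent, (8) gives $p_{j+2}=p_j$. Adding and subtracting (8) and (9) for $j=0,1$ yields

$$\alpha A(p_0\pm p_1)=-(1\mp\rho)(e_0\pm e_1),\qquad (1\mp\nu)(p_0\pm p_1)=-(e_0\pm e_1).$$

The eigenvalues of $\alpha A$ are therefore $(1\mp\rho)(1\mp\nu)$. As $\nu=\rho/(1-\rho)$, their ratio is

$$\kappa=\frac{1+\rho}{(1-\rho)(1-2\rho)}.$$

Hence $\rho=r$, and $0<\nu\le\mu-1$ becomes $1<\kappa\le\kappa_\mu$. The matrix $A$ determines $\rho$, $\nu$ and $\alpha$, so it determines $V_j$. ∎

**Theorem 5.** *Let Assumption (3.1) hold and let $\sigma_k\to0$. Exactly one of the following occurs.*

*(a) The convergence is two-step superlinear:*

$$\|x_{k+2}-x^*\|/\|x_k-x^*\|\to0.$$

*(b) We have $1<\kappa\le\kappa_\mu$, the switch acts only finitely often, and*

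$$\frac{\|g_{k+1}\|}{\|g_k\|}\to r,\qquad c_k\to-\frac r{1-r},\qquad e_{k+2}-e_k\to0.$$

*In particular, the root factor is at most $1-1/\mu$, and (a) holds whenever $\kappa>\kappa_\mu$ or $\kappa=1$.*

**Proof.** Passing to limit orbits and using Lemma 4 gives

$$\limsup_{k\to\infty}(V_{k+1}-V_k)\le0. \tag{12}$$

We claim that $V_k$ converges. Otherwise choose $v$ strictly between its lower and upper limits, different from the at most two constants allowed by Lemma 4.

There is an $N\ge1$ such that no model orbit has $V_0=V_N=v$. If there were none, monotonicity would give arbitrarily long stretches with $V_j=v$. Centering these stretches and taking a limit would produce a model orbit with $V_j\equiv v$, which is impossible.

Consequently no model orbit has $V_0\le v\le V_N$. Passing to limit orbits again, we see that for all large $k$,

$$V_k\le v\quad\Longrightarrow\quad V_{k+N}<v.$$

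Take a large $k$ with $V_k<v$. Then $V_{k+iN}<v$ for every $i\ge0$, and (12) gives $\limsup V_k\le v$. This contradiction proves the claim.

On all limit orbits, $V_j$ is therefore identically equal to $\lim V_k$. If this limit is zero, Lemma 4(a) gives $\rho_k\rho_{k+1}\to0$, which is (a). If it is positive, Lemma 4(b) gives (b). The two cases exclude each other because $r>0$ in (b). ∎

The bound on the root factor is stable under a small fixed line search tolerance. Put

$$R_\mu(\kappa)=\begin{cases}r(\kappa)&\text{if }1\le\kappa\le\kappa_\mu,\\0&\text{if }\kappa>\kappa_\mu.\end{cases}$$

**Theorem 6.** *Given $A$, $\mu\in(1,3/2]$ and $\eta>0$, there is $\bar\sigma>0$ with the following property. Every run satisfying Assumption (3.1) with Hessian $A$ and $\limsup\sigma_k\le\bar\sigma$ has root factor at most $R_\mu(\kappa)+\eta$. In particular, this applies when $\sigma\le\bar\sigma$ in (3).*

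**Proof.** Write $R=R_\mu(\kappa)$. By Lemma 4, $\rho_0\rho_1\le R^2$ on every model orbit with constant $V_j$. By compactness there is an integer $M$ such that, on all model orbits,

$$V_{j-M}-V_{j+M}\le1/M\quad\Longrightarrow\quad\rho_j\rho_{j+1}<(R+\eta/2)^2.$$

Let $B$ bound $V_j$ on model orbits. Monotonicity gives $\sum_j(V_{j-M}-V_{j+M})\le2MB$, so the premise fails for at most $2M^2B$ indices. Since $\rho_j\le C$, there is an even $N$ such that every model orbit satisfies

$$\rho_0\cdots\rho_{N-1}<(R+\eta)^N. \tag{13}$$

Suppose the theorem is false. For each $i\ge4$ there is then a run with $\limsup\sigma_k\le1/i$ in which $\rho_k\cdots\rho_{k+N-1}\ge(R+\eta)^N$ infinitely often. Choose such an index $k_i$ so late that (6), $\sigma_k\le2/i$ and $\|A_k-A\|\le1/i$ hold for all $k\ge k_i-i$. After shifting by $k_i$, a subsequence of these runs converges termwise to a model orbit that violates (13). ∎

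Both theorems extend to sums $\sum_if(x^{(i)})$ over blocks $x^{(i)}\in\mathbf R^2$, provided all blocks start at the same point. The blocks then stay equal, and (2)–(4) reduce to the same relations for $f$. Several test functions in [4], including extended Himmelblau and extended Beale, are such sums.

## 4. Sharpness and Comparison

Let $q(x)=\frac12x^TAx$ on $\mathbf R^2$, with $A$ positive definite. At a point with unit gradient $e$, consider a normalized direction $p=-e+Tu$, where $T>0$ and $u\perp e$ is a unit vector. Put

$$a=u^TAu,\qquad w=u^TAp.$$

In the basis $(-e,u)$ we have $p=(1,T)$. After an exact step, $e+\alpha Ap$ is orthogonal to $p$ and has second coordinate $\alpha w$. Using a prime for the next iterate, we obtain

$$\rho e'=\alpha w(-T,1),\qquad J=wT. \tag{14}$$

The next lemma shows that every such state with $w<0$ can be reached from the standard start $d_0=-g_0$.

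**Lemma 7.** *Let $x_1\ne0$, and let $d_1=\|Ax_1\|(-e+Tu)$ have $w<0$. There are a point $x_0$ and a strongly convex $C^\infty$ function $f$ with Lipschitz gradient, equal to $q$ on $\{q\le q(x_1)\}$, such that the exact IR1 and YWH iterations from $x_0$ produce $x_1$ and $d_1$. All their steps satisfy (2) and (3).*

**Proof.** We have $e^TAu=aT-w>aT$. Put

$$\ell=\frac{\|Ax_1\|}{aT-w},\qquad x_0=x_1-\ell u,\qquad \lambda=\frac{aT-w}{aT}>1.$$

Then $Ax_0=-\ell au$. Let $f=h\circ q$, where $h(t)=t$ for $t\le q(x_1)$. Choose $h'$ smooth and nondecreasing, rising to λ in a short interval to the right of $q(x_1)$ and constant afterwards. The Hessian of $f$ is bounded and at least $A$.

Now $g_0=-(\|g_1\|/T)u$. Since $g_1\perp u$, the exact step ends at $x_1$ and $c_0=0$. Thus $\beta_1=T^2$, which produces $d_1$. For an exact step, with $q_k=q(x_k)$,

$$\frac{f(x_k)-f(x_{k+1})}{\alpha_k|g_k^Td_k|}=\frac{h(q_k)-h(q_{k+1})}{2h'(q_k)(q_k-q_{k+1})}. \tag{15}$$

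This equals $1/2$ for $k\ge1$. For $k=0$ it exceeds δ if the interval is short enough. ∎

**Theorem 8.** *Let $1<\mu<2$ and $1<\kappa\le\kappa_\mu$. There is a strongly convex $f\in C^\infty(\mathbf R^2)$ with Lipschitz gradient, and with Hessian condition number κ at its minimizer, on which an exact run of IR1 satisfies $\rho_k\to r(\kappa)$. For YWH, the same holds for every $\kappa>1$.*

**Proof.** Put $\nu=r/(1-r)$, $\xi=\sqrt{(1+\nu)/(1-\nu)}$ and $A=\operatorname{diag}(1,\kappa)$. By (7), $\kappa=(1+2\nu)\xi^2$. For $k\ge1$, set

$$g_k=r^k\bigl(1,(-1)^k\xi\bigr),\qquad x_k=A^{-1}g_k,\qquad d_k=-\frac{r^k}{1-\nu}\bigl(1,(-1)^k/\xi\bigr). \tag{16}$$

Substitution gives

$$g_{k+1}=g_k+\xi^{-2}Ad_k,\qquad g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2,$$

$$c_k=-\nu,\qquad d_{k+1}=-g_{k+1}+r^2(1+\nu)d_k.$$

These are exact YWH steps. They are also IR1 steps if $1+\nu<\mu$, that is, if $\kappa<\kappa_\mu$. By (14), $w<0$, so Lemma 7 supplies the first step.

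It remains to treat IR1 at $\kappa=\kappa_\mu$. Let $\varepsilon_k=\varepsilon2^{-k^2}$ with $\varepsilon>0$ small. Keep $x_1$. For $k\ge2$, let $x_k$ be the $A$-orthogonal projection of $x_{k-1}$ on the line where $Ax$ is parallel to $(1,(-1)^k(\xi-\varepsilon_k))$. The choice $\varepsilon=0$ would give (16). The point $x_{k+1}$ minimizes $q$ on the line through $x_k$ and $x_{k+1}$. The angles between consecutive gradients have strictly decreased, so $1-c_k<\mu$.

Put $e_k=Ax_k/\|Ax_k\|$, and let $p_k$ be the multiple of $x_{k+1}-x_k$ with $e_k^Tp_k=-1$. Both $p_{k+1}+e_{k+1}$ and $p_k$ are orthogonal to $e_{k+1}$, so $p_{k+1}=-e_{k+1}+b_kp_k$ for some $b_k$. For $f=h\circ q$ and $\lambda_k=h'(q_k)>0$, this is the IR1 update precisely when

$$b_k=(1-c_k)\frac{\lambda_{k+1}\|Ax_{k+1}\|}{\lambda_k\|Ax_k\|}. \tag{17}$$

The numbers $b_k$, $c_k$ and $\|Ax_{k+1}\|/\|Ax_k\|$ depend smoothly on three consecutive slopes. They differ from $\nu$, $-\nu$ and $r$ by $O(\varepsilon_k)$. Thus (17) prescribes $\lambda_{k+1}/\lambda_k=1+O(\varepsilon_k)$, and it has a solution $\lambda_k=1+O(\varepsilon_k)$.

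Choose a smooth ψ supported in $(2/3,4/3)$ with $\psi(1)=1$, and define

$$h'(t)=1+\sum_{k\ge1}(\lambda_k-1)\psi(t/q_k).$$

The supports are disjoint because $q_{k+1}/q_k$ is close to $r^2<1/4$. Since $\varepsilon_k$ decays faster than every power of $q_k$, the function $h$ is $C^\infty$. Both $h'-1$ and $th''(t)$ are $O(\varepsilon)$. Hence $\nabla^2f=A+O(\varepsilon)$ uniformly, and $\nabla^2f(0)=A$.

Finally, take $x_0$ and λ as in Lemma 7. Add to $h'$ a smooth nondecreasing step just to the right of $q_1$, of such height that $h'(q_0)=\lambda\lambda_1$. This produces the required $d_1$ and preserves strong convexity. The ratios (15) exceed δ when ε and the width of the step are small. ∎

Theorems 5 and 8 together answer the question in the Introduction.

**Corollary 9.** *Fix $\mu\in(1,3/2]$ and $\kappa\ge1$. Over all functions and runs satisfying Assumption (3.1) with $\sigma_k\to0$, the root factor is at most $R_\mu(\kappa)$, and every positive value of this bound is attained. All such runs are two-step superlinear if and only if $\kappa=1$ or $\kappa>\kappa_\mu$. The largest root factor over all κ is $1-1/\mu$.*

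**Table 2.** Worst root factor in two variables under exact line search, calculated from (7)

| κ | 55/36 | 21/10 | 10/3 | 6 | 35/3 |
|---|---|---|---|---|---|
| IR1 with μ = 1.2 | 1/10 | 1/6 | 0 | 0 | 0 |
| YWH (lower bound) | 1/10 | 1/6 | 1/4 | 1/3 | 2/5 |

Zigzags of a shape similar to (16) occur for gradient descent with rotated directions in [14]. Along (16), $\beta_{k+1}=r^2(1+\nu)$ exceeds $g_{k+1}^Td_{k+1}/g_k^Td_k=r^2$. Thus Lemma 2 of [4], whose proof takes consecutive gradients to form an acute angle, does not hold in general. We have not used it.

The last two results show that neither restriction in Assumption (3.1)i can simply be dropped.

**Proposition 10.** *There are $\mu_0<2$, a strongly convex $f\in C^\infty(\mathbf R^2)$ and an exact run of YWH for which $(\rho_k)_{k\ge1}$ is positive, nonconstant and 6-periodic. It is also a run of IR1 for every $\mu>\mu_0$, and it satisfies neither alternative of Theorem 5.*

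**Proof.** Normalize $\det A=1$ and put $S=\sqrt{1+T^2}$. Then $p^TAp=(1+w^2)/a$ and $u'=p/S$. Exact YWH steps on $q$ satisfy (8) and (9) with $\chi_j=1$, and hence (11). Together with (14), this gives

$$\rho=\frac{a|w|S}{1+w^2},\qquad T'=\rho(S-T\operatorname{sgn}w),\qquad w'=\frac{(1-\rho)wT}{\rho S},\qquad a'=\frac{1+w^2}{aS^2}. \tag{18}$$

Every triple $(T,w,a)$ with $T,a>0$ determines a positive definite $A$ of determinant one. Its trace τ satisfies

$$S^2a^2-(\tau+2wT)a+1+w^2=0. \tag{19}$$

For $X,Y>0$, start with $T=X\varepsilon^6$, $w=Y\varepsilon$ and $\tau=\varepsilon^{-5}$, and let $a$ be the larger root of (19). Put $Z=2XY^3$. Applying (18) gives Table 3. Each entry is correct up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly for $(X,Y)$ in compact subsets of $(0,\infty)^2$.

**Table 3.** Leading terms over six steps

| Step | $T$ | $w$ | $a$ | $\rho$ |
|---|---|---|---|---|
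| 0 | $X\varepsilon^6$ | $Y\varepsilon$ | $\varepsilon^{-5}$ | $Y\varepsilon^{-4}$ |
| 1 | $Y\varepsilon^{-4}$ | $-XY\varepsilon^7$ | $\varepsilon^5$ | $XY^2\varepsilon^8$ |
| 2 | $Z\varepsilon^4$ | $-1/(Y\varepsilon)$ | $\varepsilon^3/Y^2$ | $\varepsilon^4/Y$ |
| 3 | $\varepsilon^4/Y$ | $-Z/\varepsilon$ | $\varepsilon^{-5}$ | $\varepsilon^{-4}/Z$ |
| 4 | $\varepsilon^{-4}/Z$ | $Z\varepsilon^3/Y$ | $Z^2\varepsilon^3$ | $Z^2\varepsilon^2/Y$ |
| 5 | $Z^3\varepsilon^6/(2Y)$ | $\varepsilon/Z$ | $\varepsilon^5$ | $\varepsilon^6/Z$ |
| 6 | $\varepsilon^6/Z$ | $Z^3\varepsilon/(2Y)$ | $\varepsilon^{-5}$ | |

The six-step return map therefore tends to $(X,Y)\mapsto(1/(2XY^3),\,4X^3Y^8)$. In the coordinates $v=(\log X,\log Y)$, this limit is affine with linear part

$$M=\begin{pmatrix}-1&-3\\3&8\end{pmatrix},\qquad \det(I-M)=-5.$$

Let $v^*$ be its fixed point, and let $E_\varepsilon$ be the return map minus its limit. For small ε, the continuous map $v\mapsto v^*+(I-M)^{-1}E_\varepsilon(v)$ sends the closed unit disc about $v^*$ into itself. Brouwer's theorem gives a fixed point of the return map.

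At this point $T$ and $w$ repeat after six steps. So does $a$, because by Table 3 it is again the larger root of (19). The table also shows that ρ is positive and nonconstant. Lemma 7 enters this orbit at Step 1, where $w<0$. Since $|c_k|=T_k/S_k<1$ takes finitely many values on the orbit, we may take $\mu_0=\max_k(1-c_k)<2$. ∎

The final example is the Crowder–Wolfe spiral [6], written with a free ratio.

**Proposition 11.** *For every $\mu>1$ and $\rho\in(0,1)$, there are $f\in C^\infty(\mathbf R^3)$ and a run of IR1 with $\sigma_k=0$ that converges to a nondegenerate minimizer with root factor ρ.*

**Proof.** Identify $\mathbf R^3$ with $\mathbf R\times\mathbf C$. Let $A$ act as 1 on $\mathbf R$ and as $(1+\rho)/(1-\rho)^2$ on $\mathbf C$, and let $q(x)=\frac12x^TAx$. Put $t=\sqrt{(1-\rho)/2}$, and choose $|\omega|=1$ with $\operatorname{Re}\omega=-t^2$. Then $|1-\rho\omega|^2=1+\rho$. The vectors

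$$g_k=\rho^k(t,\omega^k),\qquad d_k=-\rho^k\Bigl(\frac t{1-\rho},\frac{\omega^k}{1-\rho\bar\omega}\Bigr)$$

satisfy

$$g_{k+1}=g_k+(1-\rho)^2Ad_k,\qquad g_{k+1}^Td_k=g_{k+1}^Tg_k=0,$$

$$g_k^Td_k=-\|g_k\|^2,\qquad d_{k+1}=-g_{k+1}+\rho^2d_k.$$

So the points $x_k=A^{-1}g_k$ follow exact IR1 steps on $q$, apart from the nonstandard initial direction. Modify $q$ smoothly in a small ball about $x_0$, keeping its value at $x_0$ and changing its gradient there to $-(\|g_0\|^2/\|d_0\|^2)d_0$. The slope along $d_0$ is unchanged. The step to $x_1$ is now a steepest descent step satisfying (2) with $\sigma_0=0$, and (4) yields the same $d_1$. ∎

## 5. Conclusion

We have determined the effect of the IR1 switch on the local rate at a nondegenerate minimizer, in two variables, for $1<\mu\le3/2$ and asymptotically exact line search. The only alternative to two-step superlinear convergence is a zigzag whose gradient angle widens as the condition number grows. The switch removes it exactly when $\kappa>\mu(2\mu-1)/(2-\mu)$, which gives the sharp factor $1-1/\mu$.

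These results are asymptotic and do not bound the number of iterations before the rate is seen. The tolerance in Theorem 6 may also depend on the Hessian. The classification fails for μ near 2, and we have not determined the largest μ for which it holds. We also leave open whether the worst root factor of YWH in two variables, under exact line search, equals the lower bound 1/2 given by Theorem 8.
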